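\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\smallskip\noindent Proof)\ }
\newcommand{\eop}{\hfill(End of Proof)\medskip}

\title{Rapidly Mixing Constraint-free Graphical Models Are Hard to Learn, Assuming Subexponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a firing process network (a dependency network) can be learned from independent samples of its own stationary distribution.
If the tables are compatible with a Markov network, then sparsity, positivity and rapid mixing make this easy.
We show that without compatibility it is hard, assuming that learning parity with noise (LPN) in dimension $\lambda$ is $2^{\lambda^{3/4}}$-hard.
Our networks have $n$ binary nodes, at most seven inputs per node and table entries in $[0.01,0.99]$, and they mix in $n^{1+o(1)}$ random firings.
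Their firing probabilities are within a factor $n^{o(1)}$ of uniform, and their out-degree is unbounded.
Every polynomial-time learner has expected total variation error $1-o(1)$ on them, even if it knows the graph and may output any efficient sampler.
With unlimited computation, $O(n)$ samples suffice.
\end{abstract}

\section{INTRODUCTION}
The aim of this paper is to decide whether a graphical model that has been freed from the constraints of Markov networks can still be learned efficiently.

Takabatake and Akaho (2012) proposed the \textit{firing process network} for the sake of fast learning.
Each node holds a table $\theta_i(X_i|Y_i)$, and the tables need not come from one joint distribution.
The model distribution $\pi'$ is the stationary distribution of the chain that repeatedly redraws one node from its table.
The same object is known as a dependency network (Heckerman et al., 2000).
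Takabatake and Akaho fit each table by counting, and they bound a full-conditional divergence between the data and $\pi'$ (see also Takabatake and Akaho, 2021, 2026).

The most favorable test for a model is data that the model itself has generated.
Suppose that we receive independent samples, or \textit{snapshots}, from $\pi'$.
Suppose also that every variable is observed, the graph is sparse and known, the tables are bounded away from zero, and the chain mixes rapidly.
Can we construct a sampler for $\pi'$?
Three facts suggest that we can:
\begin{itemize}
\item There are only $O(n)$ parameters, and rapid mixing makes $\pi'$ stable under small errors in them.
\item The stationarity equation is linear in the tables.
Moment equations derived from it have been used to infer non-equilibrium dynamics (Dettmer, Nguyen and Berg, 2016).
\item If the tables are compatible, counting succeeds.
\end{itemize}
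We prove that the answer is nevertheless no, under a subexponential LPN assumption and for a slightly non-uniform choice of firing probabilities.
The obstruction applies to every efficient algorithm and to every efficiently samplable hypothesis.

Let us describe the geometry behind the result.
Take two nodes $a,b\in\{\pm1\}$, and redraw $a$ with mean $-\kappa sb$ and $b$ with mean $\kappa sa$.
The uniform distribution is stationary for both signs $s$, which only sets the direction of a circulation.
A snapshot does not reveal $s$, and a learner does not need it.
We build a network in which many such pairs look uniform to every efficient observer but are not uniform.
The signs then change $\pi'$ almost completely while remaining invisible.
The main difficulty is that positive tables cannot switch a link off, and a snapshot may be taken at any moment.
Hence the signs must stay invisible at all times and in the presence of constant noise.

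Earlier hardness results have other causes.
Kearns et al.\ (1994) use circuits whose internal wires are hidden.
Reductions from sparse parity (e.g., Klivans and Meka, 2017) concern the search for an unknown graph.
The Ising models of Risteski and Vuong (2026) are hard to learn to sample even when their parameters are given, so they cannot mix rapidly.
To our knowledge, no hardness result was known for fully observed, rapidly mixing networks on a known sparse graph.

We borrow several standard tools.
These are measure-preserving antisymmetric drifts (Hwang, Hwang-Ma and Sheu, 1993), duality for spin systems (Liggett, 1985) and reliable noisy formulas (von Neumann, 1956).
We also use short parity checks hidden in a random matrix (Yu and Zhang, 2016; Christ and Gunn, 2024), and the practice of treating one tag differently from all the others in a reduction (Peikert and Waters, 2008).

In Section 2, we formulate the problem and state the theorem.
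In Section 3, we construct the networks.
Section 4 shows that a snapshot contains information about the signs, and Section 5 shows that this information is hidden.
Section 6 completes the proof.

\section{LEARNING A FIRING PROCESS NETWORK}
\subsection{FORMULATION}
All nodes take values in $\{\pm1\}$.
Node $i$ has an \textit{information source} $Y_i\subseteq X_{-i}$ and a table $\theta_i(X_i|Y_i)$.
In the \textit{random firing process}, each step chooses node $i$ with probability $c(i)$ and redraws $X_i$ from its table.
Equivalently, each node fires at the times of a Poisson process whose rate is proportional to $c(i)$.
Both descriptions have the same stationary distribution $\pi'$.

We write $TV$ for total variation distance.
The network \textit{mixes in $t$ firings} if, from every initial state, its distribution after $t$ firings is within $1/n$ of $\pi'$ in $TV$.
A \textit{generator} is a circuit that maps random bits to a state.
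We identify it with its output distribution.
A \textit{learner} is a randomized circuit that maps samples to a generator.

\subsection{LEARNING WITH THE PARAMETER CONSTRAINT}
The following observation is standard.

\stmt{Proposition 1 (compatible tables).}
Suppose that $|Y_i|\le7$, that all entries lie in $[0.01,0.99]$, and that the network mixes in $t$ firings.
Suppose also that $\theta_i(X_i|Y_i)=\pi'(X_i|X_{-i})$ for every $i$.
Given the graph, $c$ and $t$, counting on $O(n^2t^2\log n)$ samples yields a generator within $2/n$ of $\pi'$, with probability at least $1-1/n$.

\pf
Every value of $Y_i$ has probability at least $100^{-7}$.
Hence, with the stated probability, all empirical tables are accurate to $1/(nt)$.
Run the true and the learned process for $t$ firings from the same state.
They can be coupled to agree with probability at least $1-1/n$.
\eop

\subsection{LEARNING WITHOUT THE CONSTRAINT}
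For $g\in\mathbb F_2^\lambda$ and $r\in\{\pm1\}^\lambda$, put $r^g=\prod_{\beta:g_\beta=1}r_\beta$.
Given a matrix with rows $g_1,\dots,g_M$, an \textit{LPN vector} is $(\rho^{g_i}\xi_i)_{i\le M}$.
Here $\rho$ is uniform in $\{\pm1\}^\lambda$, and the $\xi_i$ are independent signs of mean $1/2$.
This is noise rate $1/4$.

\stmt{Assumption (subexponential LPN).}
For all large $\lambda$ and all $M\le2^{\lambda^{3/4}}$, no circuit of size $2^{\lambda^{3/4}}$ that is given a uniform $M\times\lambda$ matrix distinguishes an LPN vector from a uniform vector with advantage greater than $2^{-\lambda^{3/4}}$.

\medskip
The best known running time for LPN at constant noise is $2^{O(\lambda/\log\lambda)}$ (Blum, Kalai and Wasserman, 2003).

\stmt{Main Theorem.}
For infinitely many $n$, there are a graph on $n$ nodes, a firing distribution $c$, and tables $\theta^{G,s}$ with the properties below.
The tables are indexed by a binary array $G$ and a vector $s\in\{\pm1\}^M$ with $M\le n$, and are computable from $(G,s)$ in polynomial time.
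Write $\pi'_{G,s}$ for the model distribution.
\begin{itemize}
\item[(a)] Every node has $|Y_i|\le7$, every entry lies in $[0.01,0.99]$, and $c(i)=n^{-1\pm o(1)}$.
Every network in the family mixes in $n^{1+o(1)}$ firings.
\end{itemize}
Now make the Assumption, let $G$ and $s$ be uniform, and put $S=2^{(\log_2n)^{1.005}}$.
\begin{itemize}
\item[(b)] Let a learner of size at most $S$ receive $G$ and independent samples from $\pi'_{G,s}$, and let it output a generator $q$.
Then
\[
\E\,TV(q,\pi'_{G,s})\ge1-o(1).
\]
\item[(c)] We have $\E\,TV(\pi'_{G,\mathbf1},\pi'_{G,s})\ge1-o(1)$.
However, a circuit of size at most $S$ that is given $G$ and $s$ distinguishes samples of $\pi'_{G,\mathbf1}$ from samples of $\pi'_{G,s}$ with advantage only $o(1)$.
\end{itemize}

The bound $S$ exceeds every polynomial in $n$.
The obstacle is purely computational: for a given $G$ there are $2^M$ candidates, so a minimum distance estimate reaches any constant accuracy with $O(n)$ samples (Yatracos, 1985).

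\section{A HARD NETWORK}
The network consists of many short \textit{lines} of nodes.
A bias enters each line at one end, and the secret sign sits on the last link.
Each link multiplies whatever crosses it by a pseudorandom sign.
A clock keeps adjacent links from being open at the same time, so that no correlation can cross a link without picking up such a sign.

\subsection{PARAMETERS AND ROOTS}
Let $u$ be a large power of two, and set
\begin{align*}
M&=2^{u^{100}}, & \ell&=12u^2, & p&=u^{99}, & P&=2^p, & k&=u^{51},\\
\lambda&=u^{140}, & \kappa&=2^{-8k\ell}, & T&=u^{102}, & D&=P^{-1/2}, & \Delta&=8^{-k}.
\end{align*}
We call a quantity \textit{small} if it is $2^{-\Omega(u^{101})}$.

A \textit{root} has an empty information source and tosses a fair coin when it fires.
The roots are:
\begin{itemize}
\item a \textit{clock} $K\in\{\pm1\}^k$, whose nodes fire at rate $4^k$;
\item for each $j\le\ell$, a \textit{seed} $r_j\in\{\pm1\}^\lambda$, whose nodes fire at rate $16^k$;
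\item for each $j\le\ell$, a \textit{tag} $\mu_j\in\{\pm1\}^p$, whose nodes fire at rate $1/P$.
\end{itemize}
The array $G$ consists of one matrix $G_{j\mu}\in\mathbb F_2^{M\times\lambda}$ for each $j\le\ell$ and $\mu\in\{\pm1\}^p$.
Row $i$ of this matrix is $g_{ij\mu}$.

\subsection{GATES}
A \textit{gate} fires at rate $P$.
It computes a \textit{target} from its inputs and multiplies it by a fresh noise sign, which is $-1$ with probability $0.01$.
For each $i\le M$ and $j\le\ell$, we build a separate tree of gates in three stages.
Different subtrees share no gates.

\textit{Parity.}
Fix a vector $g$.
The tree for a single coordinate $\beta$ is one gate that reads $r_{j\beta}$.
Its target is $r_{j\beta}$ if $g_\beta=1$, and $+1$ otherwise.
The tree for a dyadic block of coordinates is a gate that reads three trees $y_1,y_2,y_3$ for the first half and three trees $y'_1,y'_2,y'_3$ for the second half.
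Its target is the majority of $y_1y'_1,y_2y'_2,y_3y'_3$.

\textit{Selection.}
The tree for a complete tag value $\mu$ is the parity tree of $g_{ij\mu}$ on all $\lambda$ coordinates.
The tree for a proper prefix is a gate that reads the next node of $\mu_j$ and three trees for each of the two extensions of the prefix.
Its target is the majority of the three trees that match this tag node.

\textit{Shutters.}
The tree for the empty prefix is followed by $k$ gates in series.
The $m$th of them reads the preceding gate and $K_m$.
If $K_m=(-1)^j$, it \textit{passes}, and its target is the value of the preceding gate.
Otherwise it tosses a fair coin.

The last shutter is the \textit{control} $z_{ij}$.
The tree has depth at most $2p$ and size $P^{O(1)}$.

The value of a gate at time $t$ is determined by its last firing, by the last firings of its input gates before that, and so on.
We call this collection of firings the \textit{trace}.
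It contains one firing of each gate in the subtree.
We say that $t$ is \textit{open} for $(i,j)$ if all $k$ shutters pass in the trace of $z_{ij}(t)$.
This depends only on the clock and on firing times.

We use three properties of the control.
\begin{itemize}
\item[(G1)] If $t$ is not open, then $z_{ij}(t)$ is a fair coin of one shutter in the trace, multiplied by noise signs.
\item[(G2)] Let $t$ be open and let $\mu_j$ be constant during the trace.
Multiplying the seed by a fixed $\rho\in\{\pm1\}^\lambda$ throughout the trace multiplies $z_{ij}(t)$ by $\rho^{g_{ij\mu_j}}$.
\item[(G3)] Let all roots be constant during the trace.
Given the roots and the firing times, $z_{ij}(t)$ has mean
\[
\gamma\,\mathbf 1[K=(-1)^j\mathbf1]\;r_j^{g_{ij\mu_j}},
\]
where $\gamma\ge2^{-k}$ depends only on $u$.
\end{itemize}
(G1) is immediate, and (G2) holds because majority is an odd function.
For (G3), the majority of three independent signs of mean $x$ has mean $(3x-x^3)/2$.
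Since $0.95^2\ge0.9$ and $0.98\,(3\cdot0.9-0.9^3)/2\ge0.95$, induction shows that every parity and selection gate has correlation at least $0.95$ with its intended value.
This correlation depends only on the level of the gate.
The shutters contribute the factor $0.98^k$.

\subsection{LINES}
Line $i\le M$ has nodes $a_{i1},\dots,a_{i\ell}$, which fire at rate $1$.
For $s=\mathbf1$, node $a_{ij}$ is redrawn with mean
\begin{equation}
\kappa\,(z_{ij}\,a_{i,j-1}-z_{i,j+1}\,a_{i,j+1}),
\label{eq:line}
\end{equation}
where $a_{i0}=1$ and the second term is absent for $j=\ell$.
Thus \textit{link} $j$ joins sites $j-1$ and $j$.
For general $s$, we replace $z_{i\ell}$ by $s_iz_{i\ell}$ in the two tables that contain it.

Put $b_i=a_{i\ell}$.
The substitution $b_i\mapsto s_ib_i$ turns the process for $\mathbf1$ into the process for $s$.
Therefore $\pi'_{G,s}$ is the image of $\pi'_{G,\mathbf1}$ under this substitution.

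The number of nodes is $n=MP^{O(1)}$.
Hence $\log_2n=(1+o(1))u^{100}$, $P=n^{o(1)}$ and $\log_2S=O(u^{100.5})$.
All rates lie between $1/P$ and $P$.
This proves part (a), except for mixing.

\subsection{THE WINDOW PROCESS}
Start the roots at time $-T-1$ with uniform values, and the gates with value $+1$.
Start the lines at time $-T$ with uniform values.
The output of this \textit{window process} is its state at time $0$.

We call a run \textit{regular} if the following hold within $[-T-1,0]$.
\begin{itemize}
\item[(R1)] Every gate fires in every interval $(t,t+D/2p]$.
\item[(R2)] Every seed node fires in every interval $(t,t+\Delta/2]$.
\item[(R3)] No interval of length $2\Delta$ contains a firing of every clock node.
\end{itemize}
A run is irregular with probability $2^{-\Omega(u^{102})}$ (see Appendix).
Under (R1), the trace of a gate at a time $t\in[-T,0]$ lies in $[t-D,t]$.

\stmt{Lemma 1 (mixing).}
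The output of the window process is within $2^{-\Omega(u^{102})}$ of $\pi'_{G,s}$.
The network mixes in $4nP^2T=n^{1+o(1)}$ firings.

\pf
Couple the window process with a stationary run that has the same roots, firing times and coins.
By (R1), the gates agree on $[-T,0]$.

A firing of a line node can be realized as follows.
It copies each signed term of Eq.(\ref{eq:line}) with probability $\kappa$, and otherwise tosses a fair coin.
Following the copies backward from time $0$ gives a single chain, which ends at rate at least $1/2$.
It reaches time $-T$ with probability at most $e^{-T/2}$.
A union bound over the line nodes proves the first claim.

From arbitrary initial states, all roots have fired by time $PT$, except with probability $ne^{-T}$.
The argument above then couples the two runs by time $PT+T+1$.
The number of firings up to that time is Poisson with mean at most $2nP^2T$, which proves the second claim.
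\eop

\subsection{PATH EXPANSION}
Consider one line with $s_i=1$ and with prescribed controls $z_j(t)\in\{\pm1\}$.
Regard a set $A\subseteq\{1,\dots,\ell\}$ as a configuration of particles.
A \textit{move on link $j\ge2$} takes a particle from $j$ to a vacant site $j-1$, with sign $+$, or from $j-1$ to a vacant site $j$, with sign $-$.
A move on link $1$ removes a particle from site $1$, with sign $+$.

\stmt{Lemma 2 (path expansion).}
Let $a^A=\prod_{j\in A}a_j$ with $A\ne\emptyset$.
In the window process,
\begin{equation}
\E\,a^A(0)=\sum_{h\ge1}\kappa^h\sum_{\rm paths}\pm
\int\prod_{m=1}^h e^{-|A_{m-1}|(t_{m-1}-t_m)}\,z_{j_m}(t_m)\,dt .
\label{eq:path}
\end{equation}
The inner sum runs over sequences of moves $A=A_0\to\dots\to A_h=\emptyset$ on links $j_1,\dots,j_h$.
The sign is the product of the signs of the moves.
The integral runs over $0=t_0>t_1>\dots>t_h>-T$.

\pf
Put $f_A(t)=\E\,a^A(t)$.
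A firing of $j\in A$ replaces the factor $a_j$ by its mean, Eq.(\ref{eq:line}).
If both $j-1$ and $j$ lie in $A$, then link $j$ contributes $\kappa z_jf_{A\setminus\{j-1,j\}}$ once with each sign, and these terms cancel.
What remains is
\[
\frac{d}{dt}f_A=-|A|f_A+\kappa\sum_{A\to A'}\pm z_j(t)f_{A'},
\]
where the sum runs over moves.
Moreover, $f_\emptyset=1$, and $f_A(-T)=0$ for $A\ne\emptyset$.
Iterating the integral form of this equation gives Eq.(\ref{eq:path}).
There are at most $\ell^h$ paths of length $h$, and each integral is at most $1$ in absolute value.
Since $\kappa\ell<1/4$, the series converges absolutely.
\eop

\section{WHAT A SNAPSHOT CONTAINS}
Let $\omega$ be the history of the roots in the window process.
We call $\omega$ \textit{typical} if:
\begin{itemize}
\item no tag node fires, and the roots fire at most $2^{5k}$ times in total;
\item for each $j$, the slot $[-1+\frac{j-1}\ell,-1+\frac j\ell]$ contains an interval of length $2^{-5k}$ on which $K=(-1)^j\mathbf1$ and $r_j$ has a constant value $v_j$.
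\end{itemize}
The history is typical with probability $1-o(1)$, also conditionally on the tags at time $0$ (see Appendix).

Fix a typical $\omega$ and let $s=\mathbf1$.
Given $\omega$ and $G$, the lines are independent.
Line $i$ depends on $G$ only through
\[
g_i=(g_{ij\mu_j})_{j\le\ell}\in\mathbb F_2^{\lambda\ell}.
\]
Hence $\E[b_i|\omega,G]=F(g_i)$ for a single function $F=F_\omega$.
For $v\in\{\pm1\}^{\lambda\ell}$, let $\hat F(v)=\E_g[F(g)v^g]$ be its Fourier coefficient.

\stmt{Lemma 3 (signal).}
For typical $\omega$, the vector $v=(v_1,\dots,v_\ell)$ satisfies $\hat F(v)\ge\kappa^{\ell+1}$.

\pf
Apply Lemma 2 with $A=\{\ell\}$.
The unique shortest path crosses links $\ell,\ell-1,\dots,1$ and has sign $+$.
All other paths contribute at most $2(\kappa\ell)^{\ell+1}$ in total.
The controls of different links are independent given $\omega$ and $g$.
So the shortest path contributes
\begin{equation}
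\kappa^\ell\int_{-T<\tau_1<\dots<\tau_\ell<0}e^{\tau_1}\prod_{j}\E[z_j(\tau_j)|\omega,g]\,d\tau .
\label{eq:lead}
\end{equation}

Suppose that no root fires in $[t-D,t]$.
Then $\E[z_j(t)|\omega,g]$ is within $2D$ of the value in (G3), because (R1) fails with probability less than $D$.
The other times $t$ have total length at most $2^{5k}D$.
Therefore, substituting (G3) into the integral in Eq.(\ref{eq:lead}) changes it by at most
\[
2\ell\,T^{\ell-1}D\,(T+2^{5k})\le2^{-u^{98}}.
\]
After this substitution, the Fourier coefficient of the integral at $v$ is
\[
\gamma^\ell\int e^{\tau_1}\prod_j\mathbf1\bigl[K(\tau_j)=(-1)^j\mathbf1,\ r_j(\tau_j)=v_j\bigr]\,d\tau
\ \ge\ 2^{-k\ell}e^{-1}2^{-5k\ell}.
\]
Since $\ell^{\ell+1}\le2^{k\ell}$, we obtain
\[
\hat F(v)\ge\kappa^\ell\bigl(2^{-6k\ell-2}-2^{-u^{98}}-2^{1-7k\ell}\bigr)\ge\kappa^{\ell+1}.
\]
\eop

\section{WHAT A SNAPSHOT HIDES}
Throughout this section, $G$ is arbitrary, and we fix \textit{reserved tags} $\mu^*=(\mu^*_1,\dots,\mu^*_\ell)$.
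In a given run, an index $j$ is \textit{usable} if no node of $\mu_j$ fires and $\mu_j\ne\mu^*_j$.

The indices are unusable independently, each with probability at most $(p(T+1)+1)/P\le D$.
Hence the probability that $u^2$ or more indices are unusable is at most $2^\ell D^{u^2}$, which is small.

\subsection{EPOCHS AND MASKS}
Consider a regular run.
Suppose that $t$ is open for an odd link and $t'$ is open for an even link, on any lines.
Then every clock node takes both values in $[\min(t,t')-D,\max(t,t')]$.
By (R3), $|t-t'|>\Delta$.

List all open times in $[-T,0]$ in order, and divide them into maximal runs with the same link parity.
We call these runs the \textit{epochs} $1,\dots,E$.
They alternate in parity, consecutive epochs are at least $\Delta$ apart, and $E\le T/\Delta+1$.

We now define the \textit{masked process}.
Draw a run of the roots and gates, and call it the \textit{base run}.
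If it is irregular, output a fixed state.
Otherwise, take a sign $\epsilon_{ije}$ for each line $i$, each usable $j$ and each epoch $e<E$.
Multiply $z_{ij}(t)$ by $\epsilon_{ije}$ whenever $t$ lies in epoch $e$ and is open for $(i,j)$.
Run the lines with these controls as in Eq.(\ref{eq:line}), and multiply each $b_i$ by $s_i$.
Output the final state of the lines together with the final state of the base run.

The masked process has two versions.
\begin{description}
\item[Real.] $\epsilon_{ije}=\rho_{je}^{\,g_{ij\mu_j}}$, where the $\rho_{je}$ are independent and uniform.
\item[Ideal.] All $\epsilon_{ije}$ are independent and uniform.
\end{description}

\stmt{Lemma 4 (real masks).}
The real version is at small distance from $\pi'_{G,s}$.

\pf
Let $\sigma_e$ be the supremum of epoch $e$, and put $\sigma_0=-\infty$.
For usable $j$ and $e<E$, multiply every value drawn by a node of $r_j$ during $(\sigma_{e-1},\sigma_e]$ by the corresponding coordinate of $\rho_{je}$.
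Regularity, usability and the epochs do not depend on the seed values.
So this operation preserves the distribution of the run.

Let $t$ be an open time in epoch $e$.
Its trace lies in $[\sigma_{e-1}+\Delta/2,\sigma_e]$, because $D\le\Delta/2$.
By (R2), every seed value read in the trace was drawn in $(\sigma_{e-1},\sigma_e]$.
By (G2), the control is multiplied by $\epsilon_{ije}$ if $j$ is usable and $e<E$, and it is unchanged otherwise.
By (G1), the controls at the remaining times are unchanged.

The final state of the roots and gates depends only on seed values held in $[-D,0]$.
These were drawn after $\sigma_{E-1}$, so that state is also unchanged.
Thus the real version equals the window process, apart from irregular runs.
Lemma 1 finishes the proof.
\eop

\subsection{INDEPENDENT MASKS ERASE THE SIGNS}
The next lemma is the central step.
A link that is not open still transmits a little, since two nearby firings may read the same coin.
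We show that a correlation reaches the end of a line only through many such coincidences.

\stmt{Lemma 5 (ideal masks).}
The ideal versions for $s$ and for $\mathbf1$ are at small distance from each other.

\pf
Let $\mathcal F$ consist of all the randomness of the base run, except the fair coins tossed by shutters before time $-D$.
We may assume that the base run is regular and that fewer than $u^2$ indices are unusable.
Then $\mathcal F$ determines the open times, the epochs and the final state of the base run.
Given $\mathcal F$, the lines are independent.

Fix a line $i$ and a set $A\ni\ell$.
Take the conditional expectation of Eq.(\ref{eq:path}) given $\mathcal F$.
Call a gap $t_{m-1}-t_m$ \textit{short} if it is at most $D$.
We claim that
\begin{equation}
\E\Bigl[\prod_{m}z_{ij_m}(t_m)\Bigm|\mathcal F\Bigr]=0
\label{eq:zero}
\end{equation}
for the masked controls whenever there are fewer than $u^2$ short gaps.

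Call a link \textit{bad} if its index is unusable, or if it has a move at an endpoint of a short gap.
There are fewer than $3u^2$ bad links.
Since $\ell=12u^2$, some four consecutive links are not bad.
Let $j$ be one of the two middle links, chosen so that its parity differs from that of the last epoch, if there is one.

\textit{Case 1: some move on link $j-1$, $j$ or $j+1$ occurs at a time $t$ that is not open for that link.}
By (G1), its factor contains a fair coin tossed in $[t-D,t]$.
Since the link is not bad, we have $t<-D$, and every other move is more than $D$ away from $t$.
So this coin is independent of $\mathcal F$ and occurs in no other factor.
Eq.(\ref{eq:zero}) follows.

\textit{Case 2: all moves on these three links occur at open times.}
Every move on link $j$ then lies in an epoch $e<E$ with the parity of $j$.
Between the beginning and the end of such an epoch, there is no move on link $j-1$ or $j+1$.
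Hence the moves on link $j$ within the epoch alternate in direction.
If every epoch contained an even number of them, the net flow of particles across link $j$ would be zero.
But all particles are eventually removed at site $1$, so this flow equals $|A\cap\{j,\dots,\ell\}|\ge1$.
Therefore some $\epsilon_{ije}$ occurs to an odd power, and Eq.(\ref{eq:zero}) follows again.

Integrating over a short gap gives at most $D$, and integrating over any other gap gives at most $1$.
Consequently,
\[
\bigl|\E[a_i^A(0)|\mathcal F]\bigr|\le\sum_{h\ge1}(\kappa\ell)^h\binom h{u^2}D^{u^2}\le D^{u^2}=2^{-u^{101}/2}.
\]
Flipping $b_i$ changes only the Fourier coefficients with $\ell\in A$.
So it moves the conditional distribution of line $i$ by at most $2^\ell D^{u^2}$ in $TV$.
The sum over the $M$ lines is small.
\eop

\subsection{SIMULATION FROM NOISY PARITIES}
The real masks are noiseless parities, and one mask may be read several times.
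Nevertheless, one noisy copy of each mask suffices to simulate the process.

\stmt{Lemma 6 (simulation).}
There is a polynomial-time algorithm that, given $G$, $s$ and $\mu^*$, draws a base run and requests one vector in $\{\pm1\}^M$ for each usable $j$ and each $e<E$.
\begin{itemize}
\item If these are independent LPN vectors for the matrices $G_{j\mu_j}$, its output is at small distance from the real version.
\item If they are independent and uniform, its output is at small distance from the ideal version.
\end{itemize}

\pf
Draw the initial state and the firing times of a line.
Except with small probability, every line has $h\le4\ell T$ firings.
For given masks, the probability of a sequence $x\in\{\pm1\}^h$ of fired values is $2^{-h}$ times a product of $h$ factors in $[1-2\kappa,1+2\kappa]$.
Adjacent links are never open simultaneously, so each factor depends on at most one mask.
Grouping the factors by mask, we can write this probability as
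\[
R(x;\epsilon)=2^{-h}R_0(x)\prod_\alpha R_\alpha(x;\epsilon_\alpha).
\]

Extend each $R_\alpha$ to an affine function of a real variable.
Then $R(x;\cdot)$ is multilinear.
The identity $\sum_xR(x;\epsilon)=1$ holds at all sign vectors, so it holds everywhere.
If $R_\alpha$ contains $h_\alpha$ factors, then $|R_\alpha(x;\pm1)-1|\le4\kappa h_\alpha$, and hence $|R_\alpha(x;\pm2)-1|\le8\kappa h_\alpha$.
Since $\kappa h=o(1)$, every sign vector $y$ satisfies
\[
\tfrac12\le2^hR(x;2y)\le2 .
\]
Thus $R(\cdot;2y)$ is a probability distribution, and we can draw from it by rejection sampling.

The algorithm does this on each line $i$, taking for $y$ the $i$th entries of the requested vectors.
It then multiplies $b_i$ by $s_i$.

Suppose that the vectors are LPN vectors, and condition on their secrets $\rho_{je}$.
All entries are then independent, and $\E[2y_\alpha]=\epsilon_\alpha$.
By multilinearity, $\E R(x;2y)=R(x;\epsilon)$, independently across the lines.
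This is the real version.
For uniform vectors, $\E R(x;2y)=R(x;0)$, which is the average of $R(x;\epsilon)$ over uniform masks.
This is the ideal version.

Finally, generating times and coins with $u^{103}$ bits of precision, and stopping after polynomially many steps, adds a small error.
\eop

\section{HARDNESS OF LEARNING}
Indistinguishability alone does not rule out learning, since a generator might produce new snapshots without revealing $s$.
We need a way to check its output.
We obtain one by placing a trapdoor at the reserved tags.

\subsection{A HIDDEN TEST}
Put $Q=\sqrt M$ and $w=2u^{44}$, and divide the lines into $Q$ groups of size $Q$.
Choose $\mu^*$ uniformly, and now write $g_i=(g_{ij\mu^*_j})_{j\le\ell}$.
In each group $\alpha$, choose a uniform $w$-element subset $C_\alpha$.
A \textit{planted} array $G$ is uniform subject to
\[
\sum_{i\in C_\alpha}g_i=0\qquad(\alpha=1,\dots,Q).
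\]
The matrices $G_{j\mu}$ with $\mu\ne\mu_j^*$ remain independent and uniform.
Let $V$ be the set of states whose tags equal $\mu^*$ and that satisfy
\begin{equation}
\sum_{\alpha=1}^Q\ \prod_{i\in C_\alpha}s_ib_i\ \ge\ \tfrac12Q^{3/4}.
\label{eq:test}
\end{equation}

\stmt{Lemma 7 (hidden test).}
The pair $(G,\mu^*)$ with planted $G$ is within $o(1)$ of uniform.
Moreover, for planted $G$,
\[
P^\ell\,\E\,\pi'_{G,s}(V)\ge1-o(1).
\]

\pf
Within one group, the planted density relative to the uniform distribution is
\[
2^{\lambda\ell}\binom Qw^{-1}\sum_{|C|=w}\mathbf1\Bigl[\sum_{i\in C}g_i=0\Bigr].
\]
The indicators are pairwise independent under the uniform distribution.
So the variance of this density is at most $2^{\lambda\ell}/\binom Qw=2^{-\Omega(u^{144})}$.
The Cauchy--Schwarz inequality and a sum over the $Q$ groups prove the first claim.

The tags are uniform on $P^\ell=2^{12u^{101}}$ values.
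By Lemma 1, it suffices to prove that Eq.(\ref{eq:test}) holds with probability $1-o(1)$ in the window process, given that the final tags equal $\mu^*$.
We may take $s=\mathbf1$.

Condition on a typical $\omega$ and on the sets $C_\alpha$.
The $Q$ products in Eq.(\ref{eq:test}) are then independent.
For vectors $(g_i)_{i\in C_\alpha}$ that are uniform with sum zero, $\E\prod_i(v^{(i)})^{g_i}$ is $1$ if all the $v^{(i)}$ coincide, and $0$ otherwise.
Since $w$ is even, Lemma 3 gives
\[
\E\prod_{i\in C_\alpha}b_i=\sum_v\hat F(v)^w\ge\kappa^{(\ell+1)w}=2^{-O(u^{99})}\ge Q^{-1/4}.
\]
By Hoeffding's inequality, Eq.(\ref{eq:test}) fails with probability at most $\exp(-\sqrt Q/8)$.
\eop

\subsection{PROOF OF THE MAIN THEOREM}
\pf
Part (a) was proved in Section 3.

For part (b), fix a learner.
We construct a distinguisher, which works as follows.
\begin{enumerate}
\item It chooses $\mu^*$, $s$, the sets $C_\alpha$ and the planted matrices $G_{j\mu_j^*}$.
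\item It receives all the other matrices $G_{j\mu}$, each with $\lceil S(T/\Delta+1)\rceil$ vectors.
These are either all independent LPN vectors or all uniform.
\item It simulates the learner's samples by Lemma 6, using fresh vectors for each sample.
This is possible because a usable index never has its reserved tag.
\item It runs the learner on $G$ and these samples, and obtains $q$.
\item It draws $P^\ell$ states from $q$, and accepts if one of them lies in $V$.
\end{enumerate}
Both the size of the distinguisher and the number of vectors are $2^{O(u^{101})}$, whereas $\lambda^{3/4}=u^{105}$.
Replace the vectors by uniform ones, one at a time.
The Assumption then shows that the two acceptance probabilities differ by $o(1)$.

\textit{Uniform vectors.}
The product of $S$ and a small quantity is $o(1)$.
By Lemmas 5 and 6, we may therefore assume, at a cost of $o(1)$, that the samples are independent of $s$.
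For each state drawn from $q$, the $Q$ products in Eq.(\ref{eq:test}) are then independent fair signs.
The acceptance probability is at most
\[
P^\ell\exp(-\sqrt Q/8)+o(1)=o(1).
\]

\textit{LPN vectors.}
By Lemmas 4 and 6, we may assume, at a cost of $o(1)$, that the samples come from $\pi'_{G,s}$.
Let $\nu=\min(q,\pi'_{G,s})$ pointwise.
Its total mass is $1-TV(q,\pi'_{G,s})$.
Put
\[
Z=P^\ell\,\nu(\text{tags}=\mu^*).
\]
Since the tags are uniform under $\pi'_{G,s}$, we have $0\le Z\le1$.
Furthermore,
\[
\min\{1,P^\ell q(V)\}\ \ge\ P^\ell\nu(V)\ \ge\ Z-\bigl(1-P^\ell\pi'_{G,s}(V)\bigr).
\]
Given $q$ and $V$, the acceptance probability is at least half of the left-hand side.
By the second claim of Lemma 7, the overall acceptance probability is at least $\frac12\E Z-o(1)$.

The variable $Z$ involves the sets $C_\alpha$ only through $G$.
By the first claim of Lemma 7, we may compute $\E Z$, up to $o(1)$, with $G$ and $\mu^*$ independent and uniform.
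In that case $\mu^*$ is independent of $\nu$, and so
\[
\E Z=\E\bigl[1-TV(q,\pi'_{G,s})\bigr].
\]
Comparing the two cases shows that this quantity is $o(1)$.
This proves (b).

For the first claim of (c), apply (b) to the learner that ignores its samples and outputs a circuit running the network $\theta^{G,\mathbf1}$ until it mixes.
For the second claim, fix any $\mu^*$ and let $G$ be uniform.
By Lemmas 4 and 6 and the same replacement argument, samples from each of the two networks are indistinguishable from samples from its ideal version, even given $G$ and $s$.
The two ideal versions are at small distance by Lemma 5.
\eop

\section{CONCLUSION}
For sparse networks with tables bounded away from zero and rapid mixing, the compatibility of the tables decides whether efficient learning can be guaranteed:
\begin{itemize}
\item In a Markov network, the tables are conditional distributions of the data, and counting recovers the model.
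\item In a firing process network, the tables also describe circulations.
Under subexponential LPN, these can be essential to the model distribution and still be out of reach of every efficient learner.
\end{itemize}
Our proof leaves the following questions open:
\begin{itemize}
\item Does hardness persist for exactly uniform firing probabilities?
We use rates that differ by a factor $n^{o(1)}$.
\item Does it persist when the out-degree is bounded as well?
Our roots are read by many gates.
\item Can the quasi-polynomial lower bound be raised, or the assumption be weakened to the existence of one-way functions?
\end{itemize}

\subsubsection*{References}
Blum,~A., Kalai,~A. and Wasserman,~H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. Journal of the ACM 50(4).

Christ,~M. and Gunn,~S. (2024). Pseudorandom error-correcting codes. CRYPTO.

Dettmer,~S.~L., Nguyen,~H.~C. and Berg,~J. (2016). Network inference in the nonequilibrium steady state. Physical Review E 94.

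Heckerman,~D., Chickering,~D.~M., Meek,~C., Rounthwaite,~R. and Kadie,~C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. Journal of Machine Learning Research 1.

Hwang,~C.-R., Hwang-Ma,~S.-Y. and Sheu,~S.-J. (1993). Accelerating Gaussian diffusions. Annals of Applied Probability 3(3).

Kearns,~M., Mansour,~Y., Ron,~D., Rubinfeld,~R., Schapire,~R.~E. and Sellie,~L. (1994). On the learnability of discrete distributions. STOC.

Klivans,~A. and Meka,~R. (2017). Learning graphical models using multiplicative weights. FOCS.

Liggett,~T.~M. (1985). Interacting Particle Systems. Springer.

Peikert,~C. and Waters,~B. (2008). Lossy trapdoor functions and their applications. STOC.

Risteski,~A. and Vuong,~T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Takabatake,~K. and Akaho,~S. (2012). Constraint-free graphical model with fast learning algorithm. arXiv preprint.

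Takabatake,~K. and Akaho,~S. (2021, 2026). Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871 and arXiv:2604.01117.

von Neumann,~J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies. Princeton University Press.

Yatracos,~Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13(2).

Yu,~Y. and Zhang,~J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO.

\subsection*{Appendix}
\subsubsection*{Probability of a Regular Run}
If (R1) fails, some gate does not fire in some cell of a grid of mesh $D/4p$.
This has probability at most $n\,2^{O(p)}\exp(-\sqrt P/4p)$.
In the same way, (R2) fails with probability at most $n\,2^{O(k)}\exp(-2^k/4)$.

Every interval of length $2\Delta$ lies in an interval of length $3\Delta$ that starts at a multiple of $\Delta$.
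There are $2^{O(k)}$ such intervals to consider.
Each contains a firing of every clock node with probability at most $(3\Delta4^k)^k=(3\cdot2^{-k})^k$.
Since $k^2=u^{102}$, all three failure probabilities are $2^{-\Omega(u^{102})}$.

\subsubsection*{Probability of a Typical History}
The expected number of tag firings is $\ell p(T+1)/P=o(1)$.
The expected number of root firings is $2^{4k+o(k)}$.
Markov's inequality gives the first condition.

For the second condition, cut slot $j$ into $\lfloor4^k/(k\ell)\rfloor$ pieces of length $k4^{-k}$.
Call a piece successful if the following three events occur.
\begin{itemize}
\item Every clock node fires in its first half.
This has probability at least $1-ke^{-k/2}$.
\item The clock equals $(-1)^j\mathbf1$ at its midpoint.
Given the first event, this has probability $2^{-k}$.
\item Neither the clock nor $r_j$ fires during the next $2^{-5k}$ time units.
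This has probability $1-o(1)$.
\end{itemize}
The pieces are successful independently, each with probability at least $2^{-k-1}$.
Hence every slot contains a successful piece, except with probability $\ell\exp(-2^k/(3k\ell))=o(1)$.
None of these events depends on the values of the tags.

\end{document}
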